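# Scalable self-concordant minimization with an optimal number of inner iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inexact proximal Newton schemes for minimizing $f+g$, where $f$ is self-concordant and $g$ is convex with a tractable proximity operator. Existing dimension-free bounds on the cost of the Newton subproblems involve the curvature of $f$ away from the solution, which can be exponential in the initial objective gap $\Delta$. We give a scheme whose cost depends only on $\Delta$, the accuracy $\epsilon$, and the condition number $\kappa$ of the Hessian *at the solution*. It takes $O(\Delta+\log\log(1/\epsilon))$ Newton steps and a total of $O(\sqrt\kappa\,(\Delta^{3/2}+\log(1/\epsilon)))$ Hessian–vector products and proximal steps. We prove a matching lower bound for deterministic methods. For strongly convex $f$, as in sparse covariance estimation, $\Delta^{3/2}$ is replaced by $\Delta$ in both bounds.

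## Introduction

Sparse covariance estimation, Gaussian graphical modeling and Poisson imaging all lead to problems of the form

$$F^\star=\min_{x\in\mathbb R^p}\{F(x):=f(x)+g(x)\},\tag{1}$$

where $f$ is self-concordant and $g$ is a convex regularizer. The gradient of $f$ is not Lipschitz continuous, and in large instances its Hessian can only be applied to vectors. Each Newton subproblem is therefore solved by an inner first-order method, whose iterations dominate the running time.

Tran-Dinh, Kyrillidis and Cevher (2015) analyzed the proximal Newton method for (1) with exact subproblem solutions. Kyrillidis et al. (2014) allowed errors in their `iSCOPT` scheme. They proved global descent, and local quadratic convergence up to the inner tolerance. Their bound on the inner iterations at a point $u$ is proportional to $\lambda_{\max}(\nabla^2f(u))^{1/2}$.

This factor can be huge on well-conditioned problems. The function $x_1-\ln x_1+x_2^2/2$ has the identity as its Hessian at the minimizer. At $(e^{-\Delta},0)$ its objective gap is at most $\Delta$, but the factor equals $e^{\Delta}$.

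Later work has refined the error criteria (Li, Andersen and Vandenberghe 2017; Sun, Necoara and Tran-Dinh 2020) and developed path-following outer schemes (Tran-Dinh, Liang and Toh 2022; Dvurechensky and Nesterov 2024). The global bounds on total work that we know of either use curvature constants valid on a set containing the iterates (Zhang and Xiao 2015; Liu et al. 2017; Lu and Mei 2023), or grow with the dimension (Vladu 2023).

Here we show that the Hessian at the solution suffices, and we determine the resulting complexity up to absolute constants. Our contributions are:

- *(i)* We present `mSCOPT`, an inexact proximal Newton scheme whose inner solver keeps its memory between subproblems. It has a global descent guarantee and converges quadratically with no error floor. Its total number of inner iterations is $O(\sqrt\kappa\,(\Delta^{3/2}+\log(1/\epsilon)))$, for every convex $g$ and in every dimension.
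- *(ii)* We prove that no deterministic method using values, gradients and Hessian–vector products has a better dimension-free bound, even when $g=0$.
- *(iii)* For strongly convex $f$, we show that the complexity is $\Theta(\sqrt\kappa\,(\Delta+\log(1/\epsilon)))$. We apply the upper bound to sparse covariance estimation.

All proofs are in the supplementary material at the end of the paper.

## Preliminaries

**Notation:** $\|\cdot\|$ is the Euclidean norm. The local norm is $\|h\|_x=(h^T\nabla^2f(x)h)^{1/2}$, with dual $\|\cdot\|_x^*$. We write

$$L_x=\lambda_{\max}(\nabla^2f(x)),\qquad D(y,x)=f(y)-f(x)-\nabla f(x)^T(y-x),$$

and $\omega(t)=t-\ln(1+t)$, $\omega_*(t)=-t-\ln(1-t)$. The proximity operator is $\operatorname{prox}_{ag}(z)=\arg\min_x\{ag(x)+\frac12\|x-z\|^2\}$. The letter $C$ denotes an absolute constant that may change from line to line. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are also absolute.

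**Definition 1** (Nesterov and Nemirovskii 1994). A closed convex function $f$, of class $C^3$ on its open domain, is *self-concordant* if its restriction to every line satisfies $|f'''|\le2(f'')^{3/2}$. We always assume $\nabla^2f\succ0$.

We use the following standard facts (Nesterov 2004, Section 4.1). Let $x\in\operatorname{dom}f$ and $r=\|y-x\|_x$. Then

$$D(y,x)\ge\omega(r).\tag{2}$$

If $r<1$, then $y\in\operatorname{dom}f$ and

$$D(y,x)\le\omega_*(r),\qquad(1-r)\|h\|_x\le\|h\|_y\le\frac{\|h\|_x}{1-r},\tag{3}$$

$$\|\nabla f(y)-\nabla f(x)-\nabla^2f(x)(y-x)\|_x^*\le\frac{r^2}{1-r}.\tag{4}$$

For $r\ge0$ and $0\le s<1$ we have $\omega_*(s)\le s^2/(2(1-s))$ and $\omega(r)+\omega_*(s)\ge rs$. Since $\omega_*(1/2)<1/5$, it follows that

$$r\le2\omega(r)+2/5.\tag{5}$$

**Problem parameters:** In (1), $g$ is proper, closed and convex, $x_0\in\operatorname{dom}F$ is given, and $F$ has a minimizer $x^\star$. Our parameters satisfy

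$$\mu I\preceq\nabla^2f(x^\star)\preceq LI,\qquad\kappa=L/\mu,\qquad\Delta\ge\max\{1,F(x_0)-F^\star\}.\tag{6}$$

We put $R=\|x_0-x^\star\|$. For $0<\epsilon\le1/4$, an *$\epsilon$-solution* is a point with $F(x)-F^\star\le\epsilon$. Since $-\nabla f(x^\star)\in\partial g(x^\star)$, inequalities (2) and (5) give

$$F(x)-F^\star\ge D(x,x^\star)\ge\omega(\|x-x^\star\|_{x^\star}),\qquad\|x-x^\star\|\le\frac{2(F(x)-F^\star)+2/5}{\sqrt\mu}.\tag{7}$$

In particular, $R\le3\Delta/\sqrt\mu$.

## The algorithm in a nutshell

At a point $u$, `iSCOPT` approximately minimizes $U_u+g$, where

$$U_u(x)=f(u)+\nabla f(u)^T(x-u)+\tfrac12\|x-u\|_u^2.$$

We use this surrogate near the solution. Elsewhere we use

$$G_u=V_u+g,\qquad V_u(x)=f(u)+\nabla f(u)^T(x-u)+\tfrac12\omega(\|x-u\|_u).\tag{8}$$

The function $V_u$ is convex and has an $L_u$-Lipschitz gradient. Its value and its gradient

$$\nabla V_u(x)=\nabla f(u)+\frac{\nabla^2f(u)(x-u)}{2(1+\|x-u\|_u)}$$

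together cost one Hessian–vector product. By (2),

$$G_u\le F,\qquad G_u(x^\star)\le F^\star-\tfrac12D(x^\star,u).\tag{9}$$

The slack $D(x^\star,u)$ in (9) controls the curvature at $u$.

**Lemma 1.** *For all $x,u\in\operatorname{dom}f$ and all $h$, we have $\|h\|_u\le(3+8D(x,u))\|h\|_x$. In particular,*

$$\sqrt{L_u}\le\sqrt L\,(3+8D(x^\star,u)).$$

Where the curvature forces short inner steps, the slack is therefore proportionally large. We will show that each inner step then makes a fixed amount of progress, measured by the squared distance from the solver's auxiliary point to $x^\star$. To keep this progress, we pass the auxiliary point from one subproblem to the next.

Keeping the state of an inner solver is familiar from gradient sliding (Lan 2016), and stopping at a target value from level methods (Lemaréchal, Nemirovskii and Nesterov 1995). Rudomanov et al. (2026) use slack at the minimizer to offset large curvature for $(L_0,L_1)$-smooth functions.

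## Inexact solutions in (8)

The inner solver is a known relative of FISTA (Auslender and Teboulle 2006; Tseng 2008). Let $G=\psi+g$, where $\psi$ is convex with a Lipschitz gradient. A *state* is a triple $(x,z,A)$ with $x\in\operatorname{dom}g$ and $A\ge0$. Given a curvature estimate $\ell>0$, let $a>0$ solve $\ell a^2=A+a$, and compute

$$A^+=A+a,\quad y=\frac{Ax+az}{A^+},\quad z^+=\operatorname{prox}_{ag}(z-a\nabla\psi(y)),\quad x^+=\frac{Ax+az^+}{A^+}.\tag{10}$$

The trial is accepted if

$$\psi(x^+)\le\psi(y)+\nabla\psi(y)^T(x^+-y)+\tfrac\ell2\|x^+-y\|^2.$$

Otherwise $\ell$ is doubled and the trial is repeated.

An accepted trial is called a *step*. Every trial, accepted or not, counts as an *inner iteration*. For $\psi=U_u$ or $V_u$, it costs one proximal step, at most two Hessian–vector products, and $O(p)$ further operations.

**Lemma 2.** *A step satisfies $\sqrt{A^+}\ge\sqrt A+1/(2\sqrt\ell)$ and, for every $w\in\operatorname{dom}g$,*

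$$A^+(G(x^+)-G(w))+\tfrac12\|z^+-w\|^2\le A(G(x)-G(w))+\tfrac12\|z-w\|^2.$$

## `mSCOPT`: `SCOPT` with memory

Fix $\sigma=1/100$ and $c=5\sigma^2$. The scheme has one free parameter $\alpha>0$ and does not need to know $L$.

---

**Algorithm 1** (`mSCOPT`). Input: $x_0,\mu,\alpha,\epsilon$.

1. Set $u=z=x_0$. Let $\ell$ be any diagonal entry of $\nabla^2f(x_0)$.

*Damped phase.*

2. Set $x=u$, $A=\alpha$ and $\bar A=2\alpha+(\|z-u\|^2+1/\mu)/c$.
3. Compute $(x^+,z^+,A^+)$ by one step with $\psi=V_u$.
4. If $G_u(x^+)\le F(u)-c$, put
$$d=x^+-u,\quad r=\|d\|_u,\quad\gamma=g(u)-g(x^+)-\nabla f(u)^Td,\quad\tau=\min\Big\{1,\frac{\gamma}{r(r+\gamma)}\Big\}.$$
Set $u\leftarrow u+\tau d$ and $\ell\leftarrow(1-\tau r)^2\ell$. Keep $z$, discard $z^+$, and go to line 2.
5. If $A^+\le\bar A$, set $(x,z,A)\leftarrow(x^+,z^+,A^+)$ and go to line 3.

*Full-step phase.*

6. Set $u_0=u$, $r_0=1/20$, $j=0$ and $\ell=\mu$.
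7. If $r_j\le\epsilon$, return $u_j$.
8. Set $w=u_j$. Repeat $\lceil\log_2(1/r_j)\rceil$ times: starting from $(w,w,0)$, take steps with $\psi=U_{u_j}$ until $A\ge8/\mu$, and replace $w$ by the final $x$.
9. Set $u_{j+1}=w$ and $r_{j+1}=3r_j^2$. Increase $j$ and go to line 7.

---

A *Newton step* is an update in line 4 or line 9. Derivatives of $f$ are needed only at the Newton iterates. Values of $f$ cancel from all tests, and line 4 needs one new value of $g$ per step and per Newton iterate.

**Theorem 1 (Global convergence guarantee).** *Let $\alpha>0$. Every update in line 4 satisfies*

$$F(u+\tau d)\le F(u)-\xi,\qquad\xi:=\tau\gamma-\omega_*(\tau r)\ge\sigma^2.$$

*The damped phase ends after at most $\Delta/\sigma^2$ Newton steps, at a point with $F(u)-F^\star<2c$ and $\|u-x^\star\|_{x^\star}\le1/20$. Its total number of inner iterations is*

$$O\Big(\Delta+\sqrt\kappa+\sqrt L\,\Big(\frac{R^2}{\sqrt\alpha}+\Delta\sqrt\alpha\Big)\Big).\tag{11}$$

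The decrease $\xi$ of a single step may be smaller than that of an accurately solved Newton step. The worst-case number of damped steps is $O(\Delta)$ in both cases.

### Quadratic convergence rate of `mSCOPT`

**Theorem 2.** *The iterates of the full-step phase satisfy*

$$\max\{\|u_j-x^\star\|_{x^\star},\ F(u_j)-F^\star\}\le r_j=\tfrac13\left(\tfrac3{20}\right)^{2^j}.$$

*This phase uses $O(\sqrt\kappa\log(1/\epsilon))$ inner iterations in total.*

Recall that $R\le3\Delta/\sqrt\mu$. If $f$ is $\mu$-strongly convex, then $R^2\le2\Delta/\mu$. Substituting these bounds in (11) gives the overall complexity.

**Corollary 1.** *`mSCOPT` returns an $\epsilon$-solution after $O(\Delta+\log\log(1/\epsilon))$ Newton steps. With $\alpha=\Delta/\mu$, its total number of inner iterations is*

$$O\big(\sqrt\kappa\,(\Delta^{3/2}+\log(1/\epsilon))\big).\tag{12}$$

*If $\nabla^2f\succeq\mu I$ on $\operatorname{dom}f$, then with $\alpha=1/\mu$ the total is*

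$$O\big(\sqrt\kappa\,(\Delta+\log(1/\epsilon))\big).\tag{13}$$

### An `mSCOPT` variant

Knowledge of $\Delta$ is not needed for (12). Run the damped phase in epochs $\Gamma=1,2,4,\dots$. Each epoch starts at line 2 with $z=x_0$, $\alpha=\Gamma/\mu$, and the current $u$ and $\ell$. It ends after $\Gamma$ Newton steps, or when line 5 is about to store a point with $\|z^+-x_0\|>\Gamma/\sqrt\mu$. Once line 6 is reached, the algorithm continues as before.

**Theorem 3.** *Given only $x_0$, $\mu$ and $\epsilon$, this variant returns an $\epsilon$-solution after $O(\Delta+\log\log(1/\epsilon))$ Newton steps. Its number of inner iterations satisfies (12).*

### Optimality of `mSCOPT`

A *query* is a pair $(x,h)$. Its answer is $(f(x),\nabla f(x),\nabla^2f(x)h)$ if $x\in\operatorname{dom}f$, and $+\infty$ otherwise. A deterministic method knows $x_0,\mu,L,\Delta,\epsilon$ and may perform arbitrary computations between queries.

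**Theorem 4 (Lower bounds).** *There is an absolute constant $C_0$ such that the following holds whenever $\kappa,\Delta\ge C_0$ and $0<\epsilon\le1/4$. Consider a deterministic method for problems with $g=0$ in arbitrary dimension.*

*(a) If it finds an $\epsilon$-solution for every self-concordant $f$ satisfying (6), then in the worst case it makes $\Omega(\sqrt\kappa\,(\Delta^{3/2}+\log(1/\epsilon)))$ queries.*

*(b) If it does so for every such $f$ that is also $\mu$-strongly convex, then in the worst case it makes $\Omega(\sqrt\kappa\,(\Delta+\log(1/\epsilon)))$ queries.*

*(c) In either case it needs $\Omega(\Delta)$ evaluation points in the worst case, even if each evaluation reveals all derivatives of $f$ at that point.*

Thus (12) and (13) are optimal, and so is the dependence of the Newton step count on $\Delta$. Part (c) is compatible with the square-root bound of Dvurechensky and Nesterov (2024). Their bound contains the logarithm of a level-set diameter, and this logarithm can be of order $\Delta$.

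The proof uses the classical chain quadratics and resisting rotations (Nemirovski and Yudin 1983; Nesterov 2004; Carmon et al. 2020). The new ingredient is a self-concordant function that joins $T$ chains so that they must be traversed one after another, while each adds only $O(1)$ to the objective gap.

## Application to sparse covariance estimation

We return to the estimator of Rothman (2012), in the form considered by Kyrillidis et al. (2014).

**Problem I:** *For a sample covariance matrix $\widehat\Sigma\in\mathbb R^{n\times n}$ and $\lambda,\rho>0$, compute*

$$\Theta^\star=\arg\min_{\Theta\succ0}\Big\{\frac1{2\rho}\|\Theta-\widehat\Sigma\|_F^2-\log\det\Theta+\frac\lambda\rho\|\Theta\|_1\Big\}.$$

On symmetric matrices, the Hessian of the smooth part is $H\mapsto H/\rho+\Theta^{-1}H\Theta^{-1}$. Hence the smooth part is strongly convex with $\mu=1/\rho$, and we may take $L=1/\rho+\lambda_{\min}(\Theta^\star)^{-2}$. A Newton step needs one inversion. An inner iteration needs a constant number of matrix products and one soft thresholding. So (13) gives the following bound.

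**Corollary 2.** *From any $\Theta_0\succ0$, `mSCOPT` with $\alpha=\rho$ finds an $\epsilon$-solution of Problem I in*

$$O\Big(n^3\Big(1+\frac{\sqrt\rho}{\lambda_{\min}(\Theta^\star)}\Big)\Big(\Delta+\log\frac1\epsilon\Big)\Big)$$

*operations. Neither $\lambda_{\min}(\Theta^\star)$ nor $\Delta$ has to be known.*

Table 1 compares the available guarantees.

**Table 1: Dimension-free bounds on first-order work.**

| | Where curvature enters the bound | Non-smooth $g$ |
|---|---|---|
| Kyrillidis et al. (2014) | at every iterate | yes |
| Zhang and Xiao (2015) | everywhere | no |
| Liu et al. (2017) | everywhere | yes |
| Lu and Mei (2023) | on a set containing the iterates | yes |
| This work, bound (12) | at $x^\star$ only | yes |

## Discussion

The curvature of a self-concordant function can vary exponentially over a level set, but its effect on the complexity of minimization is polynomial in $\Delta$. The sharp exponent is $3/2$ in general and $1$ under strong convexity.

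Our lower bounds concern deterministic black-box methods in high dimension. They do not cover randomized methods, or methods that exploit the structure of Problem I, for example through the proximity operator of $-\log\det$. We have not tuned the constants or tested the scheme numerically. It would be useful to know whether (12) can be attained without knowing $\mu$.

## Supplementary material

### A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Normalize $\|h\|_x=1/2$, and choose the sign of $h$ so that $(\nabla f(x)-\nabla f(u))^Th\le0$. By (3), $y=x+h$ lies in $\operatorname{dom}f$, and

$$D(y,u)=D(x,u)+D(y,x)+(\nabla f(x)-\nabla f(u))^Th\le D(x,u)+\tfrac15.$$

By (2) and (5),

$$\|h\|_u\le\|y-u\|_u+\|x-u\|_u\le4D(x,u)+\tfrac65\le(3+8D(x,u))\|h\|_x.\qquad\square$$

**Proof of Lemma 2.** The argument is standard. First, $\sqrt{A^+}-\sqrt A\ge a/(2\sqrt{A^+})=1/(2\sqrt\ell)$.

Next, let $\tilde G(w)=\psi(y)+\nabla\psi(y)^T(w-y)+g(w)$. We have $x^+-y=(a/A^+)(z^+-z)$. The acceptance test and the convexity of $\tilde G$ give

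$$A^+G(x^+)\le A\tilde G(x)+a\tilde G(z^+)+\tfrac12\|z^+-z\|^2.$$

The point $z^+$ minimizes the $1$-strongly convex function $a\tilde G+\frac12\|\cdot-z\|^2$. So the last two terms sum to at most $a\tilde G(w)+\frac12\|z-w\|^2-\frac12\|z^+-w\|^2$. The claim follows from $\tilde G\le G$. $\square$

### B. Proof of Theorem 1

**Descent.** The test in line 4 says that $\gamma\ge c+\frac12\omega(r)$. In particular $d\ne0$. Since $\omega(r)\ge4\sigma r-\omega_*(4\sigma)$ and $\omega_*(4\sigma)\le2c$, we obtain $\gamma\ge\max\{c,2\sigma r\}$.

For $t\in[0,1]$ with $tr<1$, inequality (3) and the convexity of $g$ give

$$F(u+td)\le F(u)-[t\gamma-\omega_*(tr)].$$

The bracket is maximized at $t=\tau$. At $t=\min\{1,\sigma/r\}$ it is at least $2\sigma^2-\omega_*(\sigma)\ge\sigma^2$. Hence $\xi\ge\sigma^2$, and there are at most $\Delta/\sigma^2$ updates.

**The curvature estimate.** We always have $\ell\le2L_u$. This holds initially, and $\ell$ is doubled only when $\ell<L_u$. The update in line 4 preserves the inequality by (3). Lemma 2 now shows that every inner loop terminates.

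**The basic inequality.** Call the work between consecutive visits to line 2 a *round*. The last round ends at line 6. In this section, let $u_i,z_i,\bar A_i$ be the values at the start of round $i$, and put

$$\delta_i=F(u_i)-F^\star,\qquad D_i=D(x^\star,u_i).$$

Let $(x,z,A)$ be the initial state of the round, or any computed state that fails the test in line 4. Then $G_{u_i}(x)>F(u_i)-c$. Applying Lemma 2 from $(u_i,z_i,\alpha)$ and rearranging gives, for every $w\in\operatorname{dom}g$,

$$(A-\alpha)\big(F(u_i)-c-G_{u_i}(w)\big)+\tfrac12\|z-w\|^2\le\alpha c+\tfrac12\|z_i-w\|^2.\tag{14}$$

With $w=x^\star$ and (9), this yields

$$(A-\alpha)\big(\delta_i-c+\tfrac12D_i\big)+\tfrac12\|z-x^\star\|^2\le\alpha c+\tfrac12\|z_i-x^\star\|^2.\tag{15}$$

Call a round *far* if $\delta_i\ge2c$, and *near* otherwise. The far rounds come first. Since $2c=10\sigma^2$, there are at most ten near rounds.

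**The exit test.** In a far round, take $w=u_i+(2c/\delta_i)(x^\star-u_i)$. Then $G_{u_i}(w)\le F(w)\le F(u_i)-2c$. By (7),

$$\|w-u_i\|\le(4c+2/5)/\sqrt\mu\le1/\sqrt\mu.$$

So (14) gives $(A-\alpha)c\le\alpha c+\|z_i-u_i\|^2+1/\mu$, which is $A\le\bar A_i$. Hence line 6 can be reached only from a near round.

In a near round, (7) and $\omega(1/20)>10^{-3}=2c$ give $\|u_i-x^\star\|_{x^\star}\le1/20$. By (3), also $L_{u_i}\le2L$.

**Steps in far rounds.** Suppose round $i$ stores $k_i$ states in line 5, and let $A_i$ be its final stored weight, with $A_i=\alpha$ if $k_i=0$. The round takes $k_i+1$ steps. By Lemmas 2 and 1,

$$k_i\le2\sqrt{2L_{u_i}}\,(\sqrt{A_i}-\sqrt\alpha)\le\sqrt{\frac{2L_{u_i}}\alpha}\,(A_i-\alpha)\le\frac3c\sqrt{\frac{2L}\alpha}\,(A_i-\alpha)\big(c+\tfrac12D_i\big).$$

The final stored auxiliary point is $z_{i+1}$. Therefore (15) gives

$$k_i\le\frac3c\sqrt{\frac{2L}\alpha}\,\Big(\alpha c+\tfrac12\|z_i-x^\star\|^2-\tfrac12\|z_{i+1}-x^\star\|^2\Big).\tag{16}$$

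Summing over the $O(\Delta)$ far rounds bounds their steps by $O(\Delta+\sqrt{L/\alpha}\,(R^2+\alpha\Delta))$. Inequality (15) also shows that $\|z-x^\star\|^2\le R^2+10\alpha\Delta$ for all their stored states.

**Steps in near rounds.** Here $\bar A_i\le C(\alpha+\|z_i-x^\star\|^2+1/\mu)$. For a state with $A\le\bar A_i$, inequality (15) gives

$$\|z-x^\star\|^2\le\|z_i-x^\star\|^2+2c\bar A_i.$$

There are at most ten near rounds. So every stored state of the damped phase satisfies

$$\|z-x^\star\|^2\le C(R^2+\alpha\Delta+1/\mu),\tag{17}$$

and $\bar A_i$ obeys a bound of the same form in each near round. By Lemma 2, the near rounds take $O(1+\sqrt{L(R^2+\alpha\Delta+1/\mu)})$ steps. This is within (11), because $2R\le R^2/\sqrt\alpha+\sqrt\alpha$ and $\Delta\ge1$.

**Rejected trials.** Apply Lemma 1 with $(x,u)=(x_0,x^\star)$. By (7), it shows that initially $\ell\ge\mu/(3+8\Delta)^2$. At the end, $\ell\le4L$.

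Consider an update in line 4, and put $s=\tau r$. The optimality of $\tau$ gives $\gamma\ge rs/(1-s)$. Hence

$$\xi\ge\frac{s^2}{1-s}-\omega_*(s)=\omega\Big(\frac s{1-s}\Big).$$

By (5), $(1-s)^{-1}\le2(1+\xi)$. Thus the update lowers $\log_2\ell$ by at most $2+3\xi$. These amounts sum to $O(\Delta)$, so there are $O(\Delta+\log\kappa)$ doublings in total. This proves (11). $\square$

### C. Proof of Theorem 2

The case $j=0$ follows from Theorem 1. Write $u=u_j$ and $r=r_j\le1/20$, and assume $\|u-x^\star\|_{x^\star}\le r$. By (3), the norms at $u$ and $x^\star$ differ by a factor of at most $20/19$. In particular,

$$\tfrac\mu2I\preceq\nabla^2f(u)\preceq2LI,\qquad s:=\|u-x^\star\|_u\le\tfrac{20}{19}r.$$

Let $\hat u$ minimize $G=U_u+g$. Monotonicity of $\partial g$ at $\hat u$ and $x^\star$ gives

$$\|\hat u-x^\star\|_u^2\le\big(\nabla f(x^\star)-\nabla f(u)-\nabla^2f(u)(x^\star-u)\big)^T(\hat u-x^\star).$$

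By (4),

$$\|\hat u-x^\star\|_u\le\frac{s^2}{1-s}\le1.17r^2,\qquad\|\hat u-u\|_u\le\frac s{1-s}\le1.12r.$$

Consider one repetition in line 8, leading from $w$ to $x$. Strong convexity of $G$ and Lemma 2 give

$$\tfrac12\|x-\hat u\|_u^2\le G(x)-G(\hat u)\le\tfrac\mu{16}\|w-\hat u\|^2\le\tfrac18\|w-\hat u\|_u^2.$$

After all repetitions, $\|u_{j+1}-\hat u\|_u\le1.12r^2$ and $G(u_{j+1})-G(\hat u)\le r^4$. Hence

$$\|u_{j+1}-x^\star\|_{x^\star}\le\tfrac{20}{19}\cdot2.29r^2\le r_{j+1}.$$

Moreover, $\|u_{j+1}-u\|_u\le1.18r$. Comparing $F$ with $G$ at $u_{j+1}$ and at $x^\star$, we obtain

$$F(u_{j+1})-F^\star\le\omega_*(1.18r)+r^4+\tfrac12s^2\le2r^2\le r_{j+1}.$$

Throughout this phase $\mu\le\ell\le4L$, and $\ell$ never decreases. So there are at most $\log_2(4\kappa)$ rejections, and each repetition takes $O(\sqrt\kappa)$ steps. Finally, $r_{j+1}\le r_j^{3/2}$ implies

$$\sum_{j:\,r_j>\epsilon}\lceil\log_2(1/r_j)\rceil=O(\log(1/\epsilon)).\qquad\square$$

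### D. Proof of Theorem 3

The descent estimate, the exit test and the count of rejected trials in Section B are unaffected by the epochs. Inequalities (14)–(17) hold within each epoch, since the epoch starts with $z=x_0$ and $F(u)\le F(x_0)$.

By the argument for (17), any point that line 5 is about to store satisfies

$$\|z^+-x_0\|^2\le C(\Delta^2+\Gamma\Delta)/\mu.$$

There are also at most $\Delta/\sigma^2$ damped steps in the whole run. So an epoch reaches line 6 once $\Gamma$ exceeds a sufficiently large absolute multiple of $\Delta$. All epochs therefore have $\Gamma=O(\Delta)$.

An epoch contains at most $\Gamma$ rounds. Each of its stored points satisfies $\|z-x_0\|\le\Gamma/\sqrt\mu$, and hence

$$\tfrac12\|x_0-x^\star\|^2-\tfrac12\|z-x^\star\|^2\le R\|z-x_0\|\le3\Delta\Gamma/\mu.$$

Sum (16) over the far rounds of the epoch, ending at their last stored point. This bounds their steps by

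$$O\Big(\Gamma+\sqrt{L\mu/\Gamma}\;\frac{\Gamma^2+\Delta\Gamma}\mu\Big)=O(\sqrt\kappa\,\Delta\sqrt\Gamma).$$

There are at most ten near rounds in the epoch. Each has $\bar A=O(\Delta^2/\mu)$ and takes $O(\sqrt\kappa\,\Delta)$ steps. Summing over the geometric sequence of values of $\Gamma$ gives $O(\sqrt\kappa\,\Delta^{3/2})$. Theorem 2 completes the proof. $\square$

### E. Proof of Theorem 4

#### E.1 The construction

Fix a smooth, convex, nondecreasing function $\varphi$ that equals $\max\{0,s-2\}$ for $s\notin(1,3)$. For $s\ge0$, it satisfies $\max\{0,s-2\}\le\varphi(s)\le s$. Let $K\ge1$ be an absolute constant, to be chosen in E.2, and put

$$\Lambda=K+17,\qquad\chi(s)=1+\frac{K\sqrt s}{1+\sqrt s}.$$

Then

$$\chi''(s)=-\frac{K(1+3\sqrt s)}{4s^{3/2}(1+\sqrt s)^3}.$$

Direct calculation gives, for $s>0$,

$$1\le\chi\le K+1,\qquad s|\chi'|+s^2|\chi''|\le2K,\qquad s|\chi'''|\le3|\chi''|,\tag{18}$$

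and

$$s^2|\chi''(s)|\ge K\sqrt s/36\qquad(0<s\le3).\tag{19}$$

Let $m,T\ge1$ be integers. The variable is $x=(t,v_1,\dots,v_T,w)$, where $t\in\mathbb R$, $v_j=(v_j^1,\dots,v_j^{2m})\in\mathbb R^{2m}$, and $w$ has arbitrary dimension. Define the matrix $B$ and the vector $b\in\mathbb R^{2m}$ by

$$(Bv)^k=v^k-v^{k+1}\quad(v^{2m+1}:=0),\qquad b=\frac2{\sqrt m}(1,\dots,1).$$

Thus $\|B\|\le2$ and $\|b\|^2=8$. Put $t_j=\frac14\Lambda^{j-T-1}$ for $1\le j\le T+1$. For $1\le j\le T$, set

$$\varphi_j(t)=t_j\varphi(t/t_j),\qquad e_j=m\sqrt T\,Bv_j-\varphi_j(t)b,\qquad h_j=\|e_j\|^2/t,$$

$$\zeta_j=t-\sum_{i\le j}h_i,\qquad\eta_j=\zeta_j+t_j\chi(t/t_j).$$

On the open set

$$Q=\{x:\ 0<t<2,\ \|x\|<12,\ \eta_j>0\text{ for all }j\},$$

define

$$\Phi(x)=-\ln t+\sum_{j=1}^T\frac{t_j}{\eta_j}.$$

For $0<t<2$, let $x(t)$ be the point with first coordinate $t$, with $w=0$, and with all $e_j=0$. Its $v$-entries lie in $[0,4t/\sqrt{mT}]$. Hence $\|x(t)\|^2\le33t^2$ and $x(t)\in Q$. Each slice of $Q$ with fixed $t$ is convex and contains $x(t)$, so $Q$ is connected.

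The following property forces the blocks to be treated in order:

$$x\in Q\ \text{ and }\ v_j^{m+1}\le0\quad\Longrightarrow\quad t<t_{j+1}.\tag{20}$$

To prove it, note that the last $m$ entries of $Bv_j$ sum to $v_j^{m+1}$. So the last $m$ entries of $e_j$ sum to at most $-2\sqrt m\,\varphi_j(t)$, and $\|e_j\|^2\ge4\varphi_j(t)^2$. If $t\ge t_{j+1}=\Lambda t_j$, then

$$h_j\ge4(t-2t_j)^2/t\ge4t-16t_j.$$

This gives $\eta_j\le-3t+(K+17)t_j<0$, a contradiction.

#### E.2 The differential inequality

**Lemma 3.** *For a suitable absolute constant $K$, we have $\Phi''\ge0$ and $|\Phi'''|\le C(\Phi'')^{3/2}$ at every point of $Q$ and in every direction. The constant $C$ does not depend on $m$ or $T$.*

**Proof.** Fix a point and a direction. Primes on functions of $x$ denote derivatives along the corresponding line. Put

$$\theta=|t'|/t,\qquad n_i=e_i'-(t'/t)e_i,\qquad q_i=\|n_i\|^2/t.$$

Differentiation gives

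$$h_i'=\frac{2e_i^Tn_i}t+\frac{t'}th_i,\qquad h_i''=2q_i+\frac{2e_i^Te_i''}t,\qquad h_i'''=-6\frac{t'}tq_i+\frac{6n_i^Te_i''+2e_i^Te_i'''}t.\tag{21}$$

The vectors $e_i''$ and $e_i'''$ vanish unless $t_i<t<3t_i$. This holds for at most one index, which we call *active*. For the active index,

$$\|e_i''\|\le C_\varphi t\theta^2,\qquad\|e_i'''\|\le C_\varphi t\theta^3,$$

where $C_\varphi$ depends only on $\varphi$.

*Step 1: derivatives of $\eta_j$.* With $s=t/t_j$, put

$$X_j=t_js^2|\chi''(s)|\theta^2,\qquad E_j=X_j+\sum_{i\le j}q_i.$$

By (21), $-\eta_j''=X_j+2\sum_{i\le j}q_i$, plus the term $2e_i^Te_i''/t$ if some $i\le j$ is active.

Suppose such an index exists. Then $s\le3$, and $\eta_j>0$ gives $h_i\le(K+4)t_j$. Together with (19), this yields

$$\|e_i\|\le\sqrt{(K+4)tt_j},\qquad X_j\ge\frac K{36}\sqrt{tt_j}\,\theta^2.$$

Fix $K$ so large that $2C_\varphi\sqrt{K+4}\le K/72$. The extra term then has absolute value at most $X_j/2$. From now on, constants may depend on $K$ and $\Lambda$.

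For the same index, we have $\|e_i\|\theta^3\le C\theta X_j$. Since $t\le\sqrt{3tt_j}$, we also have

$$\|n_i\|\theta^2\le\theta(q_i+t\theta^2)\le C\theta E_j.$$

Using (18) and (21), we conclude that, with or without an active index,

$$\tfrac12E_j\le-\eta_j''\le2E_j,\qquad|\eta_j'''|\le C\theta E_j.\tag{22}$$

*Step 2: derivatives of $\Phi$.* Define $a_j$ and $P_j\ge0$ by

$$a_j=t_j/\eta_j,\qquad P_j^2=(\eta_j'/\eta_j)^2+E_j/\eta_j.$$

Differentiating $1/\eta_j$ and using (22) gives

$$\tfrac12a_jP_j^2\le a_j''\le2a_jP_j^2,\qquad|a_j'''|\le Ca_jP_j^2(P_j+\theta).\tag{23}$$

Therefore

$$\Phi''\ge\theta^2+\tfrac12\sum_ja_jP_j^2,\qquad|\Phi'''|\le C\Phi''\,(\theta+\max_jP_j).\tag{24}$$

It remains to show that $P_j^2\le C\Phi''$ for every $j$, including those with a small weight $a_j$.

*Step 3: comparison of scales.* The sequence $\zeta_j$ is nonincreasing. Let $J$ be the first index with $\zeta_J\le t_J$, and let $J=T$ if there is none.

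For $j\ge J$ we have $\eta_j\le Ct_j$. When no such first index exists, this follows from $\zeta_T<2=8\Lambda t_T$. Thus $a_j\ge1/C$ for $j\ge J$, and (24) gives $P_j^2\le C\Phi''$.

Now let $j<J$. Then $\eta_j\ge\zeta_{J-1}>t_J/\Lambda$. Also, $\eta_J>0$ gives $\zeta_J>-(K+1)t_J$. Hence

$$t_J\le C\eta_j,\qquad\eta_J\le C\eta_j,\qquad H:=\sum_{j<i\le J}h_i=\zeta_j-\zeta_J\le C\eta_j.$$

In particular, $E_J\le\eta_JP_J^2\le C\eta_jP_J^2$. By (21) and the Cauchy–Schwarz inequality,

$$|H'|\le2\sqrt{HE_J}+\theta H\le C\eta_j(P_J+\theta).$$

Since $\eta_j=\eta_J+H+t_j\chi(t/t_j)-t_J\chi(t/t_J)$, inequality (18) gives

$$|\eta_j'|\le\eta_JP_J+|H'|+Ct_J\theta\le C\eta_j(P_J+\theta).$$

Finally, $E_j\le E_J+Ct_j\theta^2\le C\eta_j(P_J^2+\theta^2)$. So $P_j\le C(P_J+\theta)\le C\sqrt{\Phi''}$. $\square$

#### E.3 Placing the minimizer

Let $\bar x=x(1)$ and $x_0=x(t_1)=(t_1,0,\dots,0)$. Put

$$f_0(x)=\Phi(x)-\ln(2-t)-T\ln(144-\|x\|^2).$$

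The two added terms satisfy the self-concordance inequality. So Lemma 3 gives $|f_0'''|\le C(f_0'')^{3/2}$ on $Q$. Moreover, $\nabla^2f_0\succeq(T/72)I$.

At $\bar x$, all $e_j$ vanish, all $\eta_j\ge1$, and $\sum_ja_j\le1$. In a unit direction we have $|\eta_j'|\le C$ and $E_j\le Cm^2T$. By (23),

$$\|\nabla f_0(\bar x)\|\le CT,\qquad\nabla^2f_0(\bar x)\preceq Cm^2T\,I.\tag{25}$$

We also use the function

$$S(y)=\sqrt{1+\|y\|^2}-1-\ln\frac{1+\sqrt{1+\|y\|^2}}2,$$

which is the Fenchel conjugate of $-\ln(1-\|\cdot\|^2)$. The conjugate of a self-concordant function with positive definite Hessian is self-concordant (Nesterov and Nemirovskii 1994, Section 2.4), so $S$ is self-concordant. It satisfies $0\le S(y)\le\|y\|$, $\nabla S(0)=0$ and $\nabla^2S(0)=I/2$.

For $\beta\in\{0,1\}$, let

$$k(x)=\beta S(T(x-\bar x))-\nabla f_0(\bar x)^T(x-\bar x).$$

By (25), $|k|\le C_1T$ on the ball $\|x\|<12$, for an absolute constant $C_1$. Define

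$$l(x)=4(C_1+1)T(\tfrac12-t),\qquad M=l+T\varphi\Big(2+\frac{k-l}T\Big),\qquad\tilde f=f_0+M.$$

The function $M$ is convex. On $Q$, it equals $l$ when $t\le1/4$ and equals $k$ when $t\ge3/4$.

*Self-concordance.* For $t>3/4$, $M$ satisfies the self-concordance inequality. For $t\le3/4$, put $s=(T^{-2}+\|x-\bar x\|^2)^{1/2}\ge1/4$. Then

$$T^{-1}S(T(x-\bar x))=s-T^{-1}\ln(T^{-1}+s)+\text{const}.$$

So in unit directions the first three derivatives of $(k-l)/T$ are bounded by an absolute constant. This gives $|M'''|\le CT\le C(f_0'')^{3/2}$. Hence $|\tilde f'''|\le C(\tilde f'')^{3/2}$ throughout $Q$.

*Convexity of the domain.* The function $\tilde f$ has a positive definite Hessian and tends to $+\infty$ at the boundary of $Q$. Consider the pairs $(x,y)\in Q\times Q$ with $[x,y]\subset Q$. They form a nonempty open set. On such a segment $\tilde f\le\max\{\tilde f(x),\tilde f(y)\}$, and the sublevel sets of $\tilde f$ are closed. So this set of pairs is also closed in $Q\times Q$. Since $Q$ is connected, it follows that $Q$ is convex.

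Consequently $f=C_2\tilde f$, extended by $+\infty$ outside $Q$, is self-concordant for a sufficiently large absolute constant $C_2\ge1$.

*Parameters.* Since $\nabla\tilde f(\bar x)=0$, the minimizer is $\bar x$. By (25),

$$\Big(\frac{\beta T^2}2+\frac T{72}\Big)I\preceq\nabla^2\tilde f(\bar x)\preceq\Big(\frac{\beta T^2}2+Cm^2T\Big)I.\tag{26}$$

We have $\Phi(x_0)\le\ln(1/t_1)+T\le CT$ and $\Phi(\bar x)\ge0$. All other terms of $\tilde f$ are $O(T)$ at both points. Using also the strong convexity of $\tilde f$, we obtain

$$f(x_0)-f(\bar x)\le CT,\qquad f(x)-f(\bar x)\ge T/256\quad\text{whenever }t\le1/4.\tag{27}$$

#### E.4 The resisting oracle

Let $N=mT$. For $\nu=(j-1)m+r$ with $1\le j\le T$ and $0\le r<m$, define the subspace

$$\mathcal E_\nu=\{x:\ v_j^{r+1}=\dots=v_j^{2m}=0,\quad v_i=0\text{ for }i>j\}.$$

Let $\mathcal E_N$ be the whole space. These subspaces are nested. We claim that, for $\nu<N$,

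$$x\in Q\cap\mathcal E_\nu\quad\Longrightarrow\quad t<\tfrac14\ \text{ and }\ \nabla f(x)\in\mathcal E_{\nu+1}.\tag{28}$$

Indeed, (20) gives $t<t_{j+1}\le1/4$. So near $x$ we have $M=l$, and $\varphi_i=0$ for all $i>j$. Moreover,

$$\|e_i\|^2=m^2T\|Bv_i\|^2-4\sqrt{mT}\,\varphi_i(t)v_i^1+8\varphi_i(t)^2,\tag{29}$$

and $B^TB$ is tridiagonal. Hence the gradient vanishes in every block $i>j$, and in block $j$ it is supported on the first $r+1$ coordinates. This proves (28).

The function $f$ depends only on $t$, $v=(v_1,\dots,v_T)$ and $\|x\|^2$. Write $f(x)=\Psi(t,v,\|x\|^2)$. In dimension $p=4N+1$, consider the rotated copies

$$f_W(x)=\Psi(t,W^Tx,\|x\|^2),$$

where $W$ has $2N$ orthonormal columns orthogonal to the $t$-axis. They all have the same starting point and the same parameters.

We choose $W$ during the run. After receiving query number $\nu+1$, fix the columns for those coordinates that are free in $\mathcal E_{\nu+1}$ but not in $\mathcal E_\nu$. Choose them orthogonal to the $t$-axis, to the earlier columns, and to both vectors of every query received so far. There are $2N$ columns and at most $2N$ query vectors, so the dimension suffices.

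In the final coordinates, both vectors $x,h$ of query $\nu+1$ lie in $\mathcal E_\nu$. So does the whole line $x+\mathbb Rh$. By (28), the values and gradients of $f_W$ on this line are determined by the columns already fixed. Differentiating along the line shows that $\nabla^2f_W(x)h$ is determined too. Hence all answers are consistent with the final $W$.

If the method makes fewer than $N$ queries, treat its output as one more query, and choose the remaining columns by the same rule. The output then lies in $\mathcal E_{N-1}$. By (27) and (28), its objective gap is at least $T/256$, and possibly infinite.

Take $T=\lfloor c_1\Delta\rfloor$, with a small absolute constant $c_1>0$. By (27), the initial gap is at most $\Delta$. If $C_0$ is large, then $T/256>\epsilon$. Choose the remaining parameters as follows, with a small absolute constant $c_2>0$.

- For (a), take $\beta=1$ and $m=\lfloor c_2\sqrt{\kappa T}\rfloor$. By (26), the condition number at the minimizer is at most $1+Cm^2/T\le\kappa$. The method needs $mT=\Omega(\sqrt\kappa\,\Delta^{3/2})$ queries.
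- For (b), take $\beta=0$ and $m=\lfloor c_2\sqrt\kappa\rfloor$. The largest eigenvalue at the minimizer, divided by the global strong convexity constant, is at most $Cm^2\le\kappa$. The method needs $mT=\Omega(\sqrt\kappa\,\Delta)$ queries.

In both cases $m\ge1$ when $C_0$ is large, and a rescaling of $x$ gives the prescribed $\mu$.

#### E.5 The accuracy term

This part is classical, and we include it for completeness. Let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For $n\ge2$, put $d_i=v^i-q^{i-1}$ and consider

$$f(v,w)=\frac\Delta{1-q^2}\Big(\sum_{i<n}(d_i-qd_{i+1})^2+(1-q^2)d_n^2+\|w\|^2\Big),\qquad x_0=0.$$

The quadratic form in $d$ is tridiagonal. Its diagonal is $(1,1+q^2,\dots,1+q^2,1)$, and its off-diagonal entries are $-q$. By Gershgorin's theorem, the Hessian of $f$ has condition number at most $(1+q)^2/(1-q)^2=\kappa$.

The linear part of $f$ involves only $v^1$. Also $f(0)=\Delta$ and $\min f=0$. The rotation argument of E.4 therefore forces $v^n=0$ at the output of any method making at most $n-1$ queries. Such an output has gap at least $\Delta q^{2(n-1)}$.

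For $\kappa\ge4$ we have $\ln(1/q)\le4/\sqrt\kappa$. So $\Omega(\sqrt\kappa\log(\Delta/\epsilon))$ queries are necessary. Taking the larger of this bound and the bound from E.4 proves (a) and (b).

#### E.6 Evaluation points

For (c), use the functions $f(t,s_1v_1,\dots,s_Tv_T,w)$, where $f$ is the function of E.3 with the parameters of E.4, and the signs $s_j\in\{-1,1\}$ are unknown. At the $j$-th evaluation point, choose $s_j$ so that $s_jv_j^{m+1}\le0$.

If $t\ge t_{j+1}$, then by (20) the point is outside the domain, whatever the later signs are. On the open half-space $t<t_{j+1}$, the function does not depend on $s_{j+1},\dots,s_T$, by (29) and $M=l$. In either case, the answer is determined by $s_1,\dots,s_j$.

After fewer than $T$ evaluations, treat the output as the next point. It is either infeasible or has $t<1/4$. By (27), it is not an $\epsilon$-solution. Since $T=\Omega(\Delta)$, part (c) follows. $\square$
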